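# Loops for Bandwidth: Nearly Tight Bounds on the Cover of Myopic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global myopic allocation (GMA) algorithm reserves bandwidth on every path of a graph without over-allocating. It sees only the allocation matrices and interfaces along the path. We ask how much an algorithm with this input can guarantee to *every* pair of nodes. We consider undirected networks with at most $m$ links and conductance at least $\phi$, in which a node of degree $d$ offers at least $1/d$ between distinct interfaces, and also on U-turns if $d\le2$.

For $\phi$ between $1/m$ and a small constant, the best guarantee with $k$ paths per pair is $\phi^2\min\{k,m\}/m^2$, up to polylogarithmic factors. Over all connected networks of this kind, this is $\tilde\Theta(m^{-4})$ for one path and $\tilde\Theta(m^{-3})$ for all paths together, whereas GMA guarantees only $2^{-\Omega(m)}$. The impossibility result holds already for cubic graphs. Our algorithm for all paths is a closed formula, while the one for few paths uses a non-explicit table. Both rely on paths with loops, and we prove that they must: on loop-free paths, every myopic algorithm has an exponentially small guarantee.

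## 1 Introduction

Giuliari, Wyss, Legner and Perrig [5] showed that bandwidth can be reserved without admission control and without knowledge of the topology. Each node publishes a matrix stating how much it will forward between any two of its interfaces. Their GMA algorithm turns the matrices on a path into an allocation for that path, and all these allocations can be used at once. GMA is Pareto optimal among such *myopic* algorithms.

Pareto optimality does not say whether the allocations are large enough to use. For this purpose, [5] introduces the $\alpha$-*cover*, the fraction of destinations to which a node obtains more than $\alpha$ in total on its selected paths. The cover is measured there on random graphs with up to three paths per pair, and larger numbers of paths are left open. This suggests two questions. (i) Up to which $\alpha$ can a myopic algorithm guarantee full cover? (ii) How much does each additional path contribute?

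We answer both up to polylogarithmic factors for *fair-share graphs*, the networks described in the abstract and defined in §2. Suppose that the graph has at most $m$ links and conductance at least $\phi\ge1/m$, and put

$$\tau=\phi^{-2}\log(2\phi m).$$

- Some myopic algorithm, depending on $m$ and $\phi$, gives every pair $\Omega\big(\frac1{m\tau}\min\{1,\frac k{m\log m}\}\big)$ on its best $k$ paths (Theorem 5).
- No myopic algorithm guarantees more than $O\big(\frac1{m\tau}\min\{1,\frac km\}\big)$, provided that $m$ is large and $\phi$ lies between $(\log\log m)^2/m$ and a small constant (Theorem 11).
- For $\phi$ below a small constant, GMA guarantees only $(2\phi m)^{-\Omega(1/\phi)}$, even on all paths together. The same holds for the loop-free paths of every myopic algorithm (Theorem 12).

In their common range, the first two bounds differ by a factor $O(\log m)$, and by a constant once $k\ge m\log m$. The best guarantee thus grows about linearly in $k$ until $k$ is about $m$, and then stops growing.

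**The cost of locality.** On the cubic graphs of Theorem 11, a central planner can give every pair $\Omega(m^{-2})$ on a single path by routing along a spanning tree. With several paths it can give $\Omega(\phi/(m\log m))$ [8]. Up to logarithms, locality therefore costs a factor $1/\phi$ when all paths may be used. A myopic algorithm loses a further factor $m/k$ when only $k\le m$ paths may be used.

## 2 Preliminaries: formalizing worst-case cover

Logarithms are binary, implied constants are absolute, and $\tilde\Theta$ hides factors polylogarithmic in $m$.

**Allocation graphs.** We use the model of [5]. A node $v$ of degree $d$ has a local interface $\bot$ and non-local interfaces $0,\dots,d-1$. Each non-local interface is the end of at most one incoming and at most one outgoing edge. The node has a non-negative *allocation matrix* $M^{(v)}$, indexed by pairs of interfaces. Its row and column sums are the *divergents* $\mathit{DIV}_i$ and the *convergents* $\mathit{CON}_j$. They are at most the capacities of the corresponding edges, so it suffices to respect the matrix entries.

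A *path* of length $\ell\ge2$ is a list $\pi=[(v^1,i^1,j^1),\dots,(v^\ell,i^\ell,j^\ell)]$ with $i^1=j^\ell=\bot$, where an edge leads from interface $j^u$ of $v^u$ to interface $i^{u+1}$ of $v^{u+1}$. As in [5], nodes may repeat. If none does, the path is *loop-free*. The *load* of an interface pair is the total allocation of the paths through it, where a path is counted once per traversal.

> An algorithm $\mathcal A$, which assigns a number $\mathcal A(\pi)\ge0$ to every path, is **myopic** if it has the following properties.
>
> **C1 No-over-allocation:** In every allocation graph, the load of every interface pair is at most its matrix entry.
>
> **C2 Locality:** $\mathcal A(\pi)$ depends only on the sequence of triples $(M^{(v^u)},i^u,j^u)$.

Write $M_u$, $\mathit{DIV}_u$ and $\mathit{CON}_u$ for the entry, row sum and column sum that $\pi$ uses in position $u$. GMA is the myopic algorithm

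$$\mathcal G(\pi)=\min_x\Big(\prod_{u<x}\frac{M_u}{\mathit{CON}_u}\cdot M_x\cdot\prod_{u>x}\frac{M_u}{\mathit{DIV}_u}\Big).\tag{1}$$

**Fair-share graphs.** Nothing can be guaranteed if nodes refuse to forward, so we need an assumption on the matrices. A *turn* at a node of degree $d$ is a pair of distinct interfaces. If $d\le2$, the U-turns $(i,i)$ with $i\neq\bot$ also count as turns.

A *fair-share graph* is an allocation graph built on a simple connected undirected graph. Each link consists of two opposite edges and occupies one interface at each end. Every node of degree $d$ allocates at least $1/d$ to each of its turns. This is the order of magnitude that results from sharing unit link capacities evenly. All our bounds scale linearly with the unit.

For a node set $S$, let $\partial S$ be the set of links leaving it and $\operatorname{vol}S$ the sum of its degrees. The *conductance* and the *expansion* of a graph $G$ are

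$$\min_S\frac{|\partial S|}{\min\{\operatorname{vol}S,\operatorname{vol}S^c\}}\qquad\text{and}\qquad h(G)=\min_S\frac{|\partial S|}{\min\{|S|,|S^c|\}}.$$

If the maximum degree is three, the conductance is at least $h(G)/3$.

For $m\ge2$ and $1/m\le\phi\le1$, let $\mathcal F(m,\phi)$ be the class of fair-share graphs with at most $m$ links and conductance at least $\phi$. Every fair-share graph with at most $m$ links belongs to $\mathcal F(m,1/m)$.

**The cover problem.** Let $\mathcal A_k(s,t)$ be the largest total allocation of at most $k$ paths from $s$ to $t$. We allow $k=\infty$.

> The **guarantee** of $\mathcal A$ is the infimum of $\mathcal A_k(s,t)$ over all graphs in $\mathcal F(m,\phi)$ and all nodes $s\ne t$. The supremum of the guarantees of all myopic algorithms is denoted by $\alpha_k(m,\phi)$.

For every $\alpha$ below the guarantee, each node has $\alpha$-cover one when it selects its best $k$ paths to each destination.

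## 3 Introducing template allocations

GMA sets aside a share for the local interface at every node of a path. In bounded-degree graphs with even matrices, the total left for long paths therefore decays exponentially. We remove this decay in three steps.

### 3.1 Step 1: paths that never merge

Let $\delta(d)=d-1$ for $d\ge3$ and $\delta(d)=d$ for $d\le2$. A *template* of length $\ell$ is a sequence of $\ell$ *letters* from $[0,1)$. At a node of degree $d$, a letter $r$ *selects*

- the pair $(\bot,\lfloor rd\rfloor)$, if it is the first letter;
- the pair $(\lfloor rd\rfloor,\bot)$, if it is the last letter;
- all non-local pairs $(i,j)$ with $j\equiv i+1+\lfloor r\,\delta(d)\rfloor\pmod d$, otherwise.

Only turns are selected. A path *follows* a template of the same length if each of its pairs is selected by the corresponding letter. An inner letter acts as a permutation of the interfaces, so paths that follow the same template never merge.

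Writing $d_u$ for the degree of $v^u$, we define the *bottleneck* of a path as

$$b(\pi)=\min_u d_uM_u.$$

In a fair-share graph, $b(\pi)\ge1$ for every path that follows a template.

### 3.2 Step 2: a polynomial share for every length

Let $p(\pi)$ be the probability that $\pi$ follows a template of $\ell$ independent uniform letters. If $\pi$ uses only turns, then $p(\pi)=(d_1d_\ell)^{-1}\prod_{1<u<\ell}\delta(d_u)^{-1}$. Otherwise $p(\pi)=0$.

> The **walk algorithm**:
> $$\mathcal W(\pi)=\frac{b(\pi)\,p(\pi)}{3\,\ell^2\log^2\ell}.\tag{2}$$

This takes $O(\ell)$ arithmetic operations, and it never decreases when a matrix entry increases.

***Example.*** *Take a cubic graph whose matrices have $1/3$ off the diagonal and $0$ on it. To a path of length $\ell$ without U-turns, GMA allocates $3^{-\ell}$. The walk algorithm allocates $\frac4{27}\,2^{-\ell}/(\ell\log\ell)^2$.*

### 3.3 Step 3: concentrating on few paths

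The walk algorithm spreads the allocation of a pair over exponentially many paths. To concentrate it, we fix $m$ and $\phi$ and keep only a table of templates. For sufficiently large constants $C_0$ and $C_1$, let

$$T=\lceil C_0\tau\rceil,\qquad N=\lceil C_1m^2\log m\rceil.$$

The table is the list of $N$ templates provided by Lemma 4 below. Let $\nu(\pi)$ be the number of its entries that $\pi$ follows.

> The **table algorithm**:
> $$\mathcal T(\pi)=\frac{b(\pi)\,\nu(\pi)}{9NT}\tag{3}$$
> if all on-path degrees are at most $m$, and $\mathcal T(\pi)=0$ otherwise.

## 4 Proofs of the algorithms' properties

Both algorithms satisfy C2, since the degree of a node can be read from its matrix. We prove C1 on all allocation graphs and the guarantees on $\mathcal F(m,\phi)$.

### 4.1 The walk algorithm

**Lemma 1.** *Fix an interface pair at a node of degree $d$ in any allocation graph.*

1. *For each template and each position $u$, at most one path follows the template and has this pair in position $u$.*
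2. *In each position, a uniform letter selects the pair with probability at most $3/(2d)$.*

**Proof.** An outgoing interface determines the next node and its incoming interface. The next letter then leaves at most one choice for the outgoing interface of that node. The same holds backwards, because an inner letter selects a bijection. This proves the first claim. The probability in the second claim is at most $1/\delta(d)\le3/(2d)$. ∎

A *random template* has a uniform length in $\{2,\dots,2T+1\}$ and independent uniform letters. The following mixing estimate is proven in Appendix A.

**Lemma 2.** *If $C_0$ is large enough, then for every graph in $\mathcal F(m,\phi)$ and all nodes $s\ne t$, a random template is followed by a path from $s$ to $t$ with probability at least $1/(16m)$.*

**Theorem 3.** *The walk algorithm is myopic. For all $m$ and $\phi$, every pair in every graph of $\mathcal F(m,\phi)$ satisfies*
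$$\mathcal W_\infty(s,t)=\Omega\Big(\frac1{m\tau\log^2(2\tau)}\Big).$$

**Proof.** Fix an interface pair with entry $M$ at a node of degree $d$. Every path through it has $b(\pi)\le dM$. By Lemma 1, the values $p(\pi)$ of the paths of length $\ell$ that have this pair in a given position sum to at most $3/(2d)$. There are $\ell$ positions, so the load is at most

$$\sum_{\ell\ge2}\ell\cdot\frac3{2d}\cdot\frac{dM}{3\ell^2\log^2\ell}=\frac M2\sum_{\ell\ge2}\frac1{\ell\log^2\ell}\le\frac M2\sum_{j\ge1}\frac1{j^2}\le M.$$

By Lemma 2, the values $p(\pi)$ of the $s$–$t$ paths of length at most $2T+1$ sum to at least $2T/(16m)$. Each of these paths receives at least $p(\pi)/\big(3(2T+1)^2\log^2(2T+1)\big)$, which gives the bound. ∎

### 4.2 The table algorithm

**Lemma 4.** *If $C_1$ is large enough, there is a list of $N$ templates with the following properties.*

1. *For every graph in $\mathcal F(m,\phi)$ and all $s\neq t$, at least $N/(32m)$ entries are followed by a path from $s$ to $t$.*
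2. *For every $1\le d\le m$, each interface pair of a node of degree $d$ is selected by at most $9NT/d$ letters of the list.*

**Proof.** Draw $N$ independent random templates.

For a fixed graph and a fixed pair of nodes, Lemma 2 and the Chernoff bound show that property 1 fails with probability at most $e^{-N/(128m)}$. The event depends only on the graph and its interface numbers, and not on the matrix entries. A link is described by two nodes and two interface numbers, so there are $m^{O(m)}$ such events.

Now fix $d$ and an interface pair, and let $Y$ count the letters that select it. A template has at most $3T$ letters. Hence $Y/(3T)$ is a sum of $N$ independent variables in $[0,1]$, and by Lemma 1 its mean is at most $3N/(2d)$. It exceeds $3N/d$ with probability at most $e^{-N/(2d)}\le e^{-N/(2m)}$. There are $O(m^3)$ such events.

Since $N/m\ge C_1m\log m$, a union bound completes the proof. ∎

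**Theorem 5.** *For all $m\ge2$ and $1/m\le\phi\le1$, the table algorithm is myopic. For every $k$, its guarantee on $\mathcal F(m,\phi)$ is*
$$\Omega\Big(\frac1{m\tau}\min\Big\{1,\frac k{m\log m}\Big\}\Big).$$

**Proof.** Nodes of degree above $m$ carry no load. Consider a pair with entry $M$ at a node of degree $d\le m$. By Lemma 1, each letter of the table that selects the pair adds at most $dM/(9NT)$ to its load. By property 2, the load is at most $M$.

By property 1, the integers $\nu(\pi)$ of the $s$–$t$ paths sum to at least $N/(32m)$. The $k$ largest of them therefore sum to at least $\min\{k,N/(32m)\}$. Dividing by $9NT$ gives the bound. ∎

The guarantee is compatible with the optimality notion of [5]. A myopic algorithm is *Pareto optimal* if no other one gives at least as much to every path and more to some path.

**Corollary 6.** *There exists a single Pareto optimal myopic algorithm that gives every path at least half of its GMA allocation and attains the bound of Theorem 5 up to a factor $O(\log^3m)$, for all $m$, $\phi$ and $k$.*

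**Proof.** Convex combinations of myopic algorithms are myopic. For integers $x\ge1$ and $0\le y\le x$, give weight $1/(x(x+1)^2)$ to the table algorithm with parameters $(2^x,2^{-y})$. The weights sum to one. Rounding $m$ up and $\phi$ down to powers of two shows that this combination has the claimed guarantee. Now average it with GMA.

The pointwise supremum of a chain of myopic algorithms is myopic, because C1 can be checked on finite sets of paths. By Zorn's lemma, some Pareto optimal algorithm dominates the average. ∎

## 5 No myopic algorithm provides much larger allocations

We fix an arbitrary myopic algorithm $\mathcal A$ and build a hard graph in three stages. The first makes a chain of $L$ expanders cost about $L^2$ steps to cross. The second forces paths to cross many chains. The third diverts the largest remaining allocations away from the destination.

### 5.1 Setup

**Colored graphs.** A *colored graph* is a simple cubic graph whose links are properly colored by $\mathbb Z_3$. We use the color of a link as its interface number at both ends. Every node has the matrix with $1/3$ off the diagonal and $0$ on it, so a connected colored graph is a fair-share graph. We write $x\cdot c$ for the neighbor of $x$ along color $c$.

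A path is determined by its first node and its word $\omega$ of colors. By C2, its allocation is a number $a(\omega)$ that depends on neither the node nor the colored graph.

**Lemma 7.** $\sum_\omega a(\omega)\,|\omega|\le3$.

**Proof.** In a colored graph with $n$ nodes, each word $\omega$ gives $n$ paths. Each of them traverses $|\omega|$ pairs $(i,j)$ with $j\neq\bot$. The entries of all these pairs sum to $3n$. Apply C1. ∎

The lemma remains true if a path is charged only once per pair. Indeed, words with a U-turn have allocation zero, and any finitely many other words give loop-free paths in a colored graph of large girth.

**Expanders.** Marcus, Spielman and Srivastava [9] show that every bipartite Ramanujan graph has a Ramanujan 2-lift. Starting from $K_{3,3}$, this gives for each $i\ge1$ a simple bipartite cubic graph $H_i$ with $3\cdot2^i$ nodes and second eigenvalue at most $2\sqrt2$. Hence

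$$h(H_i)\ge h_0:=(3-2\sqrt2)/2.$$

By König's theorem, $H_i$ can be colored. At most $3\cdot2^{i-1}-2$ nodes lie within distance $i-1$ of a given node, so at least half of all nodes are at distance $i$ or more from it.

We control expansion with the following lemma, which is proven in Appendix B.

**Lemma 8.** *Let $H$ be a connected graph with at least two nodes and maximum degree at most three. Let the nodes of $G$ be partitioned into parts of size $\rho$, indexed by the nodes of $H$. Suppose that, for some $1\le\mu\le\rho$ and $0<\eta\le1$,*

1. *parts that are adjacent in $H$ are joined by a matching of $\mu$ links, and*
2. *every cut of a part with $x$ nodes on its smaller side is crossed by at least $\eta\min\{x,\mu\}$ links of that part.*

*Then $h(G)\ge\dfrac{\eta\mu}{7\rho}\,h(H)$.*

If the parts are connected, the second condition holds with $\mu=\eta=1$.

**The base graph.** The construction has three parameters: $w=2^i\ge2$, $L=2^J\geq 1$ and an integer $D\ge2$. We require

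$$Je^{-w/8}\le1/4.\tag{4}$$

Replace each node of $H_i$ by a triangle, and give each triangle link the color of the external link at the opposite corner. The result is a colored graph $B$ with $9w$ nodes.

Choose one *spare* link in each triangle, and divide the spare links into three sets $P$, $Q$ and $R$ of size $w$. Let $B^-$ be $B$ without its spare links. Each triangle remains connected in $B^-$, so Lemma 8 gives $h(B^-)\ge h_0/21$.

**Lifts.** Orient the links of a colored graph, and let each link $e=(u,v)$ carry a permutation $\sigma_e$ of a finite set $Y$. The *lift* has the nodes $(v,y)$ for $y\in Y$. For each $e$ and $y$, it has a link of the color of $e$ between $(u,y)$ and $(v,\sigma_e(y))$. The lift is again a colored graph, and the path of a word in the lift projects to the path of the same word in the original graph.

Unless stated otherwise, a link carries the identity. To *switch* a set $\Lambda$ of links is to take the lift with $Y=\{0,1\}$ in which the links of $\Lambda$ carry the transposition. We then call $y$ the *layer*.

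Only copies of spare links will carry nontrivial permutations. Each graph below therefore consists of disjoint copies of $B^-$, called *sheets*, and of a matching formed by the copies of the spare links.

### 5.2 Stage 1: folding makes every word slow

Let $G_0=B$, $P_0=P$ and $Q_0=Q$, and fix a node $s_0$. For $0\le j<J$, choose a uniformly random subset $\Lambda_j\subseteq Q_j$ and obtain $G_{j+1}$ from $G_j$ by switching $\Lambda_j$. Let $P_{j+1}$ and $Q_{j+1}$ be the two copies **of $P_j$**, in layers $0$ and $1$ respectively. Let $s_{j+1}=(s_j,0)$.

The $2^j$ sheets of $G_j$ can be arranged in a row so that $P_j$ lies in the first sheet, $Q_j$ lies in the last, and any two consecutive sheets are joined by $2|\Lambda_{j'}|$ links for some $j'<j$. This follows by induction: list the sheets of layer $0$ in order, followed by those of layer $1$ in reverse order.

Follow a word $\omega$ from $s_j$ in $G_j$. Write down a symbol P for each traversal of a link of $P_j$ and a symbol Q for each traversal of a link of $Q_j$. Let $X_j(\omega)$ be the number of *alternations*, that is, of adjacent unequal symbols.

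**Lemma 9.** *Every word satisfies $\mathbb E\,X_J(\omega)\le|\omega|/L^2$.*

**Proof.** We show by induction that $\mathbb E\,X_j(\omega)\le|\omega|/4^j$.

**Base case.** There are at most $|\omega|$ symbols.

**Inductive step.** Condition on $\Lambda_0,\dots,\Lambda_{j-1}$, which fixes the path in $G_j$. Call the segment between two consecutive traversals of $P_j$ an *excursion* if it traverses a link of $Q_j$. Each excursion accounts for two alternations of its own, so there are at most $X_j(\omega)/2$ excursions.

In $G_{j+1}$, the traversals of $P_{j+1}\cup Q_{j+1}$ are exactly the lifts of the traversals of $P_j$, and their symbols record the layer. Two consecutive symbols thus differ exactly when the segment between them traverses $\Lambda_j$ an odd number of times. Such a segment must be an excursion.

For a fixed excursion, this parity is a linear function of the uniform vector $\Lambda_j\in\mathbb F_2^{Q_j}$. It is therefore odd with probability $0$ or $1/2$. The conditional expectation of $X_{j+1}(\omega)$ is hence at most $X_j(\omega)/4$. ∎

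By Lemmas 7 and 9 and Markov's inequality, with probability at least $1/2$ we have

$$\sum_\omega a(\omega)X_J(\omega)\le 6/L^2.\tag{5}$$

By Hoeffding's inequality and (4), with probability at least $3/4$ every $\Lambda_j$ has at least $w/4$ links. We fix an outcome with both properties.

### 5.3 Stage 2: a destination with a small total allocation

Let $G'$ be the lift of $G_J$ with $Y=V(H_D)\times\mathbb Z_3$ in which

- the links of $P_J$ carry $(x,c)\mapsto(x\cdot c,\,c)$, and
- the links of $Q_J$ carry $(x,c)\mapsto(x,\,c+1)$.

It has $n=81wL2^D$ nodes. Fix a node $x_0$ of $H_D$ and let $s=(s_J,x_0,0)$. Call a node of $G'$ *far* if its coordinate $x$ has distance at least $D$ from $x_0$ in $H_D$. At least $n/2$ nodes are far.

During a maximal run of symbols P, the coordinate $c$ is constant. So $x$ only moves back and forth along one link of $H_D$, and outside these runs it does not move. A word that leads from $s$ to a far node thus has at least $D$ such runs, and $X_J(\omega)\ge2(D-1)\ge D$.

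By (5), these words have total allocation at most $6/(DL^2)$. Some far node $t$ therefore satisfies

$$\sum_{\omega\text{ leads from }s\text{ to }t}a(\omega)\ \le\ \beta:=\frac{12}{DL^2n}.\tag{6}$$

### 5.4 Stage 3: diverting the largest allocations

Let $R'$ be the set of all copies of links of $R$ in $G'$. It has $2q$ elements, where $q=n/18$. Call a word *heavy* if it leads from $s$ to $t$ and $a(\omega)>\beta/q$. By (6), there are fewer than $q$ heavy words.

Consider the sets $\Lambda\subseteq R'$ that the path of each heavy word from $s$ traverses an even number of times. They form a subspace of $\mathbb F_2^{R'}$ of dimension at least $q$. The sum of the rows of a reduced echelon basis has a one in every pivot position, so one of these sets has $|\Lambda|\ge q$. Let $G''$ be obtained from $G'$ by switching this set.

A word that leads from $(s,0)$ to $(t,1)$ in $G''$ leads from $s$ to $t$ in $G'$. It is not heavy, because heavy words end at $(t,0)$. Thus, for every $k$,

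$$\mathcal A_k\big((s,0),(t,1)\big)\le\beta\min\{1,k/q\}.\tag{7}$$

### 5.5 Conductance and choice of parameters

**Lemma 10.** *The graph $G''$ has conductance at least $c_1/L$, for an absolute constant $0<c_1\le1$.*

**Proof.** We apply Lemma 8 three times.

Index the sheets of $G'$ by $(g,x,c)$, where $g\in\{1,\dots,L\}$ is the position in the row. Let $\Sigma$ be the graph on these indices with the adjacencies

$$(g,x,c)\sim(g+1,x,c),\qquad(1,x,c)\sim(1,x\cdot c,c),\qquad(L,x,c)\sim(L,x,c+1).$$

It has maximum degree three. For each $x$, the $3L$ indices with this coordinate form a connected part, and these parts are adjacent as in $H_D$. Hence $h(\Sigma)\ge h_0/(21L)$.

In $G'-R'$, sheets that are adjacent in $\Sigma$ are joined by a matching of at least $w/2$ links. Lemma 8 with $\rho=9w$, $\mu=w/2$ and $\eta=h_0/21$ gives $h(G'-R')=\Omega(1/L)$.

Finally, each layer of $G''$ contains a spanning copy of $G'-R'$, and the two layers are joined by a matching of at least $q$ links. Lemma 8 with $H=K_2$, $\rho=n$, $\mu=n/18$ and $\eta=\Omega(1/L)$ gives $h(G'')=\Omega(1/L)$. ∎

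**Theorem 11.** *There are constants $m_0$ and $\phi_0>0$ such that the following holds for $m\ge m_0$ and $(\log\log m)^2/m\le\phi\le\phi_0$. For every myopic algorithm $\mathcal A$, some cubic graph in $\mathcal F(m,\phi)$ has nodes $s\ne t$ with*
$$\mathcal A_k(s,t)=O\Big(\frac1{m\tau}\min\Big\{1,\frac km\Big\}\Big)\qquad\text{for all }k.$$

**Proof.** Take $\phi_0=c_1$. Let $L$ be the largest power of two with $L\le c_1/\phi$, and let $w$ be the smallest power of two with $w\ge8\ln(4\log m)$. Since $J\le\log m$, condition (4) holds.

The graph $G''$ has $3n=243wL2^D$ links. Let $D$ be the largest integer for which this is at most $m$. Then $n>m/6$, and

$$2^D>\frac{\phi m}{486\,w}=\Omega\big(\sqrt{\phi m}\big),$$

because $w=O(\log\log m)=O(\sqrt{\phi m})$. For large $m$ we thus have $D\ge2$ and $D=\Omega(\log(2\phi m))$.

By Lemma 10, $G''\in\mathcal F(m,\phi)$. Moreover, $DL^2=\Omega(\tau)$ and $q=\Omega(m)$. The claim follows from (6) and (7). ∎

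The class $\mathcal F(m,\phi)$ grows as $\phi$ decreases. The bound on the guarantee therefore extends to $1/m\le\phi<(\log\log m)^2/m$, with a loss of $O((\log\log m)^4)$. Together with Theorem 5, this gives

$$\alpha_k(m,\phi)=\tilde\Theta\Big(\frac{\phi^2\min\{k,m\}}{m^2}\Big)\qquad\text{for }1/m\le\phi\le\phi_0.$$

## 6 Loop-free paths provide exponentially small allocations

The algorithms of §3 allocate to paths that revisit nodes. One might hope to shorten these paths and keep their allocations. The next theorem rules this out, and it also bounds the guarantee of GMA.

**Theorem 12.** *Let $1/m\le\phi\le h_0/336$. For every myopic algorithm $\mathcal A$, there is a graph in $\mathcal F(m,\phi)$ of maximum degree three with nodes $s\neq t$ such that both of the following are at most $(2\phi m)^{-\Omega(1/\phi)}$:*

1. *the total allocation of $\mathcal A$ to the loop-free paths from $s$ to $t$;*
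2. *the total allocation of GMA to all paths from $s$ to $t$.*

*This remains true if $\mathcal A$ also sees unique identifiers of the on-path nodes.*

**Proof.** Let $L=\lfloor h_0/(336\phi)\rfloor\ge1$ and $D=\lfloor\log(m/(50L))\rfloor$. Since $m/(50L)\ge4\phi m$, we have $D\ge\log(2\phi m)\ge1$. We construct two graphs.

- The graph $G^*$ arises from $H_D$ by replacing each link with a chain of $2L$ four-cycles. Each four-cycle is attached to its predecessor and its successor in the chain by single links at two opposite corners. Its other two corners have degree two.
- The random graph $G$ arises from $G^*$ by choosing one degree-two corner in each four-cycle, independently and uniformly, and splitting it into two leaves. All other nodes keep their interface numbers and identifiers.

In both graphs, every matrix entry at a node of degree $d$ is $1/d$.

The graph $G$ has $\frac92\,2^D(10L+1)\le m$ links. Group each node of $H_D$ with the nearer halves of its three chains. This gives connected parts of size $1+15L\le16L$. By Lemma 8, the conductance is at least $h_0/(336L)\ge\phi$. Hence $G\in\mathcal F(m,\phi)$ for every outcome.

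Let $s$ and $t$ have distance at least $D$ in $H_D$. We bound both totals by $4^{-LD}\le(2\phi m)^{-2L}$.

**Part 1.** A loop-free $s$–$t$ path in $G$ visits no leaf. It is therefore also a path of $G^*$, with the same input to $\mathcal A$. Each loop-free $s$–$t$ path of $G^*$ uses a degree-two corner in at least $2LD$ four-cycles, so it survives in $G$ with probability at most $4^{-LD}$. By C1, the paths that start at $s$ in $G^*$ have total allocation at most one. In some outcome, the surviving total is thus at most $4^{-LD}$.

**Part 2.** The term $x=1$ of (1) gives $\mathcal G(\pi)\le\frac13\prod_{u\ge2}(d_u+1)^{-1}$. This is the probability of $\pi$ for a walker that leaves $s$ on a uniform link, chooses a uniform interface at each later node, and stops when it chooses $\bot$. At each node it continues with probability at most $3/4$. Every $s$–$t$ path has at least $6LD$ inner nodes, so $\mathcal G_\infty(s,t)\le(3/4)^{6LD}\le4^{-LD}$. ∎

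For graphs of maximum degree three with all entries equal to $1/d$, the exponent has the right order. In each step, the volume of a ball grows by at least $\max\{1,\phi\cdot\text{volume}\}$ until it exceeds half of the total. So the diameter is $O(\phi^{-1}\log(2\phi m))$, and GMA gives a path of length $\ell$ at least $4^{-\ell}$. On these graphs, GMA thus has the best loop-free guarantee up to a constant in the exponent.

## 7 Related work

**Myopic allocation.** The model, GMA and the cover metric are due to Giuliari et al. [5], who evaluate the cover by simulation. We know of no earlier worst-case bounds on the cover that myopic algorithms can achieve.

**Flows and oblivious routing.** With full knowledge of the graph, our objective is a uniform concurrent flow, which Leighton and Rao [8] relate to the sparsest cut. Schapira and Shahaf [12] build oblivious routings from random walks, and they also sample walks to obtain single paths. Their routes are computed from the whole graph, whereas our table is fixed before the graph is known. Chen, Lovász and Pak [4] show that a Markov chain designed for a known graph can mix almost quadratically faster than the random walk. Lemma 9 gives graphs on which no rule based on interface numbers avoids the quadratic crossing time.

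**Exploration of anonymous graphs.** Several of our tools come from this area. Covering graphs were introduced as an obstacle to anonymous computation by Angluin [2]. Templates are a variant of Koucký's reversible exploration sequences [7], and the union bound in Lemma 4 follows Aleliunas et al. [1].

Stage 3 adapts the argument of Borodin, Ruzzo and Tompa [3], who hide part of a double cover from a traversal sequence by solving linear equations over $\mathbb F_2$. Pattanayak [11] recently applied that argument to rendezvous. Here it is applied to the heavy words of a weighted family, and the solution must also preserve conductance. The recursion in Stage 1 is similar in spirit to Tompa's bounds for reflecting sequences [13] and to the length contraction in Grigorchuk's groups [6]. Lower bounds for a single traversal sequence do not suffice for our problem, because an allocation may be spread over infinitely many words.

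## 8 Discussion and Conclusion

Although GMA is Pareto optimal, its worst-case guarantee on fair-share graphs can be raised from exponentially to polynomially small. We have determined the best polynomial as a function of the size, the conductance and the number of paths, for conductance below a small constant.

**Relevance to networking.** The improved guarantees use paths of length up to $\Theta(\tau)$, so they trade latency for bandwidth. They are asymptotic, and we do not claim an advantage on the topologies simulated in [5]. The impossibility results apply however much computation is available. In particular, a myopic system that admits only loop-free routes has no polynomial worst-case guarantee, even if it sees the identifiers of on-path nodes.

**Future work.** A factor $\log m$ remains between Theorems 5 and 11 for $k\le m$. It arises from the union bound over $m^{O(m)}$ graphs. The table is not explicit, and we do not claim that it can be evaluated in time polynomial in the path length. Finally, Theorem 11 relies on the locality requirement of [5], under which nodes with equal matrices look alike. It does not cover algorithms that see identifiers and allow loops, for which a path that tours the graph would reveal its topology. The best guarantee in that model remains open.

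## References

1. R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. FOCS 1979.
2. D. Angluin. Local and global properties in networks of processors. STOC 1980.
3. A. Borodin, W. L. Ruzzo, M. Tompa. Lower bounds on the length of universal traversal sequences. J. Comput. Syst. Sci. 45 (1992).
4. F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC 1999.
5. G. Giuliari, M. Wyss, M. Legner, A. Perrig. GMA: A Pareto optimal distributed resource-allocation algorithm. SIROCCO 2021. arXiv:2102.10314.
6. R. I. Grigorchuk. Degrees of growth of finitely generated groups and the theory of invariant means. Izv. Akad. Nauk SSSR Ser. Mat. 48 (1984).
7. M. Koucký. Universal traversal sequences with backtracking. J. Comput. Syst. Sci. 65 (2002).
8. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46 (1999).
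9. A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. Ann. of Math. 182 (2015).
10. B. Morris, Y. Peres. Evolving sets, mixing and heat kernel bounds. Probab. Theory Relat. Fields 133 (2005).
11. D. Pattanayak. Almost optimal deterministic rendezvous in anonymous graphs. arXiv:2611.37095 (2026).
12. M. Schapira, G. Shahaf. Oblivious routing via random walks. arXiv:1712.02076 (2017).
13. M. Tompa. Lower bounds on universal traversal sequences for cycles and other low degree graphs. SIAM J. Comput. 21 (1992).

## A Random templates reach every destination

**Proof of Lemma 2.** Let the graph have $m'\le m$ links. Consider the Markov chain $K$ on its $2m'$ directed edges that applies a uniform inner letter at each step. It is doubly stochastic. Write $K(X,X^c)=\sum_{e\in X,\,e'\notin X}K(e,e')$.

**Cuts of the chain.** We claim that every set $X$ of directed edges with $0<|X|\le m'$ satisfies

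$$K(X,X^c)\ge\tfrac1{12}\max\{1,\phi|X|\}.\tag{8}$$

At a node $v$ of degree $d$, let $f,g\in\{0,1\}^d$ be the indicators of $X$ on the incoming and the outgoing edges. Let $z_v$ be their total number of ones, and let $y_v=\min\{z_v,2d-z_v\}$.

The transitions at $v$ form a symmetric stochastic $d\times d$ matrix $K_v$. Orthogonally to the constants, its eigenvalues are $-1/(d-1)$ if $d\ge3$, and $0$ if $d=2$. Subtract $z_v/(2d)$ from all entries of $f$ and $g$ to obtain $\tilde f$ and $\tilde g$. These vectors have opposite means, so $\tilde f^{\top}K_v\tilde g\le\frac12\|\tilde f\|\|\tilde g\|$. Therefore

$$\sum_{i,j}K_v(i,j)(f_i-g_j)^2\ \ge\ \tfrac12\big(\|\tilde f\|^2+\|\tilde g\|^2\big)=\frac{z_v(2d-z_v)}{4d}\ \ge\ \frac{y_v}4.$$

Summed over $v$, the left side equals $K(X,X^c)+K(X^c,X)=2K(X,X^c)$. With $y=\sum_vy_v$ we obtain $K(X,X^c)\ge y/8$. Since the graph is connected, $y\ge1$.

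Let $S$ be the set of nodes $v$ for which $z_v$ is at least the degree of $v$. Then $y$ counts the incidences of an edge $e$ with a node $v$ for which exactly one of $e\in X$ and $v\in S$ holds. Considering the tails of the edges gives

$$|X|\le\operatorname{vol}S+y\qquad\text{and}\qquad|X|\le|X^c|\le\operatorname{vol}S^c+y.$$

Each directed edge between $S$ and $S^c$ contributes one such incidence. Hence $y\ge2|\partial S|\ge2\phi(|X|-y)$, and so $y\ge\frac23\phi|X|$. This proves (8).

**Mixing.** We use Theorem 1 of Morris and Peres [10] with $\epsilon=1/2$, which does not require reversibility. For a uniform stationary distribution it gives the following. Let $Z$ be an irreducible doubly stochastic chain on a finite set $E$ with $Z(e,e)\ge1/2$ for all $e$. Let $\Phi(u)$ be the minimum of $Z(X,X^c)/|X|$ over all sets with $0<|X|\le\min\{u,1/2\}|E|$. Then

$$Z^\theta(e,e')\ge\frac1{2|E|}\quad\text{for all }e,e'\text{ and all integers}\quad\theta\ge1+\int_{4/|E|}^{8}\frac{4\,du}{u\,\Phi(u)^2}.$$

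Take $Z=(I+K)/2$. By (8), this chain is irreducible and $\Phi(u)\ge\frac1{24}\max\{1/(2mu),\phi\}$. Splitting at $u=1/(2\phi m)$ bounds the integral by

$$2304\,\phi^{-2}\big(\tfrac12+\ln(16\phi m)\big)=O(\tau).$$

For large $C_0$, we thus have $Z^\theta(e,e')\ge1/(4m)$ for all $\theta\ge T$.

**Removing the idle steps.** We have $Z^\theta=\sum_j\binom\theta j2^{-\theta}K^j$ and $\sum_{\theta\ge j}\binom\theta j2^{-\theta}=2$. Hence

$$\frac T{4m}\le\sum_{\theta=T}^{2T-1}Z^\theta(e,e')\le2\sum_{j=0}^{2T-1}K^j(e,e').$$

The first letter of a random template picks an edge $e$ out of $s$, and the last letter picks an edge $e'$ into $t$. Given these letters and the length $j+2$, an $s$–$t$ path follows the template with probability $K^j(e,e')$. The average over the $2T$ values of $j$ is at least $1/(16m)$. ∎

## B Expansion of glued graphs

**Proof of Lemma 8.** Let $S$ be a set of nodes of $G$, and let $z=|\partial S|$. Let $U$ be the set of parts that have at least half of their nodes in $S$. Replacing both $S$ and $U$ by their complements if necessary, we may assume that $|U|\le|V(H)|/2$.

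Let $x_v$ be the size of the smaller side of the cut in part $v$, and let $\bar x_v=\min\{x_v,\mu\}$. By the second condition, $\sum_v\bar x_v\le z/\eta$.

For a link $uv$ of $H$ in $\partial U$, at least $\mu-\bar x_u-\bar x_v$ links of the corresponding matching lie in $\partial S$. Since $H$ has maximum degree at most three,

$$\mu\,h(H)\,|U|\le\mu\,|\partial U|\le z+3z/\eta\le4z/\eta.$$

Using $x_v\le(\rho/\mu)\bar x_v$ and $h(H)\le3$, we conclude that

$$\min\{|S|,|S^c|\}\le\rho|U|+\sum_vx_v\le\frac{4\rho z}{\eta\mu\,h(H)}+\frac{\rho z}{\eta\mu}\le\frac{7\rho z}{\eta\mu\,h(H)}.\qquad∎$$
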